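# AN EXPONENTIAL LOWER BOUND FOR NEWTON'S METHOD WITH EXACT LINE SEARCH ON LAGRANGIAN, PENALTY AND BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplier, penalty and barrier methods replace constraints $g_i(x)\le 0$ by terms $\phi(g_i(x))$ added to the objective. Let $\phi$ be any convex function such that $\phi'(\xi)\to0$ and $\phi''(\xi)=O(\xi^{-2})$ as $\xi\to-\infty$, and such that $\phi''$ is locally bounded and is positive and Lipschitz on some interval. For every large $n$ we construct a strictly convex quadratic program with $n+3$ variables, $O(n)$ constraints and coefficients of $O(n^2)$ bits. On the resulting function, Newton's method with exact line search, started anywhere in a certain open set, has not halved the initial gap after $2^n$ iterations. For a fixed penalty parameter and fixed equal multipliers, this covers Mangasarian's twice differentiable power and hyperbolic cosine Lagrangians, Rockafellar's Lagrangian, the exponential and modified barrier Lagrangians, and the logarithmic barrier function.

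## 1. INTRODUCTION

In 1969 Hestenes [9] and Powell [20] proposed to solve equality constrained problems by minimizing an augmented Lagrangian and correcting the multipliers between minimizations. Rockafellar [21] gave the corresponding function for inequalities. That function has only one continuous derivative, and in 1973 Mangasarian [14] constructed a whole class of twice differentiable Lagrangians so that Newton's method could be used. His convergence theorems are local. Other choices include the exponential Lagrangian [12], Polyak's modified barrier and log-sigmoid Lagrangians [18,19], and the older penalty and barrier functions [7]. For a strictly convex quadratic program with equality constraints, one Newton step minimizes the Hestenes-Powell function. The freedom in Mangasarian's class raises the question whether some Lagrangian for inequalities can be minimized in polynomially many Newton steps.

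The purpose of this paper is to give a negative answer for Newton's method with exact line search. We assume that the convex term replacing a constraint flattens, deep inside the feasible region, at least as fast as a logarithm, and that it is smooth and curved on some interval (definition 2.1). The usual power, exponential and logarithmic terms all qualify, and a single construction gives $2^n$ iterations for each of them (theorem 2.3).

Earlier results differ from ours as follows. For piecewise quadratic terms, Han [8] and Mangasarian [15] proved finite termination without a polynomial bound. For related nonsmooth Newton methods, Dussault, Frappier and Gilbert [6] gave a lower bound linear in the dimension, and Papadopoulos and Hintermüller [17] studied the growth of iteration counts under mesh refinement. Exponential bounds are known for combinatorial algorithms such as the simplex method [11] and Wolfe's method [4]. Among interior methods, Megiddo and Shub [16] showed that continuous trajectories can follow the edges of the Klee-Minty cube. The lower bounds for path following use exponentially many constraints [5] or coefficients of exponential bit length [1,2]. Our iterates follow no prescribed path, and our problems have polynomial size. We know of no published superpolynomial bound of this kind for the functions listed in section 4. We take from [11] the cube and its counting order, from [16] the idea of staying near its edges, and from [5] the weighting of a constraint by repetition.

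We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,m \tag{1.1}$$

where $f$ is a strictly convex quadratic and the $g_i$ are affine. A Lagrangian in the sense of [14] has the form

$$L(x,y)=f(x)+\sum_{i=1}^m\lambda(g_i(x),y_i). \tag{1.2}$$

If all multipliers start at a common value $\bar y$, the method of multipliers begins by minimizing

$$F(x)=f(x)+\sum_{i=1}^m\phi(g_i(x)) \tag{1.3}$$

with $\phi=\lambda(\cdot,\bar y)$. Penalty and barrier functions also have the form 1.3.

Section 2 states the lower bound. Section 3 constructs the problems and states the lemma that describes the iterates. Section 4 applies the bound to specific Lagrangians, to linear programs with a proximal term and to logistic regression. The proofs are collected in the appendix.

## 2. THE LOWER BOUND

**2.1 Definition** A *kernel* is a differentiable convex function $\phi$ on an interval $(-\infty,\omega)$, $\omega\le\infty$, together with a locally bounded function $\phi''\ge0$ of which $\phi'$ is an indefinite integral, such that

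(a) $\phi'(\xi)\to0$ and $\phi''(\xi)=O(\xi^{-2})$ as $\xi\to-\infty$;

(b) $\phi''$ is positive and Lipschitz on some open interval.

We set $\phi(\xi)=+\infty$ for $\xi\ge\omega$.

At an isolated corner of $\phi'$, any nonnegative value of $\phi''$ may be used. Thus the following algorithm includes the generalized Newton method for Rockafellar's Lagrangian.

**2.2 Newton algorithm** Start from $x^0$ with $F(x^0)<\infty$. Given $x^j$:

(a) Solve for $d$ the system
$$\Big(\nabla^2f+\sum_{i=1}^m\phi''(g_i(x^j))\nabla g_i\nabla g_i^T\Big)d=-\nabla F(x^j).$$

(b) Set $x^{j+1}=x^j+td$, where $t$ minimizes $F(x^j+td)$.

**2.3 Lower bound theorem** *For every kernel $\phi$ there are constants $C$ and $n_0$ such that for each $n\ge n_0$ there is a problem 1.1 with the following properties.*

*(a) It has $n+3$ variables, at most $Cn$ constraints and a strictly feasible point. The Hessian of $f$ is diagonal and positive definite, and each constraint involves at most four variables. All coefficients are rational numbers of at most $Cn^2$ bits.*

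*(b) For every $x^0$ in some neighborhood of the origin, $2\le F(x^0)-\inf F<\infty$, the first $2^n$ iterations of algorithm 2.2 are well defined, and*
$$F(x^j)-\inf F>\tfrac12\big(F(x^0)-\inf F\big),\qquad j=0,1,\dots,2^n .$$

The whole input has $O(n^3)$ bits, so no polynomial in the input length bounds the number of iterations.

**2.4 Remark** The theorem remains true if step 2.2b accepts any $t$ with
$$|\nabla F(x^j+td)^Td|\le 2^{-12n^2}\,|\nabla F(x^j)^Td| .$$

**2.5 Remark about scope** The theorem concerns one minimization with all parameters fixed. We claim nothing about backtracking line searches or about Newton's method applied jointly in $x$ and $y$. For the logarithmic barrier, Newton's method with line searches is polynomial when it starts near the central path and the barrier parameter is reduced by a constant factor at a time [3]. Theorem 2.3 shows that exact line search alone cannot replace those precautions. The multiplicative function of Iri and Imai, for which Newton's method is polynomial [10], is not of the form 1.3.

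## 3. CONSTRUCTION OF THE PROBLEMS

We first add three dilated copies of the kernel. Up to constant factors, the sum has the curvature of a logarithm at the scales that matter, whatever the kernel was.

**3.1 Lemma** *Let $\phi$ be a kernel. There are rational numbers $a$ and $\theta>0$, a rational square $c>0$, and positive constants $\delta,c_1,C_1,A_0$ with the following property. Put $\chi(\zeta)=\phi(a+\theta\zeta)/c$. Whenever $A_0\le A\le B$, the function*
$$\Phi(\zeta)=\chi(\zeta)+\chi(\zeta/A)+\chi(\zeta/B)$$
*satisfies:*

*(i) On $[-1,1]$, $\Phi''\ge c_1$ and $\Phi''$ has Lipschitz constant $C_1$. Also $\Phi'(-\frac12)\le1-\delta$ and $\Phi'(\frac12)\ge1+\delta$.*

*(ii) For $\zeta\le1$, $\;0\le\Phi'(\zeta)\le C_1/(1+|\zeta|)$ and $0\le\Phi''(\zeta)\le C_1/(1+\zeta^2)$.*

*(iii) $\Phi''\ge c_1/A^2$ on $[-A,1]$, and $\Phi''\ge c_1/B^2$ on $[-B,1]$.*

The construction uses a large integer $A$, a small rational $\kappa>0$ and a large integer $\Lambda$. They are chosen in that order in the appendix and depend only on $\phi$. Put

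$$\begin{gathered}T=4^{n^2},\qquad \varepsilon=n^{-2},\qquad N_1=\Lambda^2n,\qquad N_2=\Lambda n,\\ \rho=T^{-11},\qquad G=T^{-5},\qquad\sigma=T^{-2},\qquad K=T^5,\qquad R=T^6 .\end{gathered}\tag{3.2}$$

The variables are $x=(x_1,\dots,x_n,z_1,z_2,w)$, and $x_0$ abbreviates $z_1+z_2+w$. We define $n+2$ pairs of affine functions $\ell_i$, called *walls*. Each wall has a sign $\pm$, a weight $\nu_i$ and a range $B_i$.

| Pair | Walls $\ell_i$ | $\nu_i$ | $B_i$ |
|---|---|---|---|
| level $k$, $1\le k\le n$ | $\pm x_k+x_{k-1}-3^k$ | $1$ | $K$ |
| stop 1 | $\pm z_1-\kappa KN_1\rho$ | $N_1$ | $A$ |
| stop 2 | $\pm z_2-N_2\sigma$ | $N_2$ | $K$ |

Let $\zeta_i=\ell_i/(\nu_i\rho)$, and let $\Phi_i$ be the function of lemma 3.1 with $B=B_i$. Define

$$\begin{aligned}E(x)&=q(x)+\sum_i\nu_i\rho\,\Phi_i(\zeta_i),\\ q(x)&=\sum_{k=1}^n\big(\tfrac12Q_kx_k^2-\gamma_kx_k\big)+\frac{w^2}{2G}+\frac\rho2(z_1^2+z_2^2),\end{aligned}\tag{3.3}$$

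where $Q_k=\varepsilon^{n-k}/R$, $\gamma_n=1$, and $\gamma_k=2\varepsilon^{n-k}$ for $k<n$.

The function $F=(c/\rho)E$ has the form 1.3 with $f=(c/\rho)q$. Wall $i$ supplies the three constraints

$$a+\theta\zeta_i/b\le0,\qquad b=1,\ A,\ B_i, \tag{3.4}$$

each repeated $\nu_i$ times. Algorithm 2.2 produces the same iterates for $E$ and $F$.

For $x_0=0$ the walls of the levels bound a Klee-Minty cube. Its vertices are indexed by sign vectors $s\in\{-1,1\}^n$, where $s_k$ is the sign of the active wall of level $k$. At the vertex $s$, the multipliers $\mu_k=\mu_k(s)$ for the linear part of $q$ solve

$$s_k\mu_k+\mu_{k+1}=\gamma_k,\qquad\mu_{n+1}=0. \tag{3.5}$$

Define signs $\tau_k=\tau_k(s)$ by

$$\tau_{n+1}=-1,\qquad\tau_k=-s_k\tau_{k+1}. \tag{3.6}$$

Then $\mu_k=\tau_k+O(\varepsilon)$ for $1\le k\le n$. Call level $k$ *right* if $\tau_k=1$ and *wrong* if $\tau_k=-1$. Reversing $s_k$ reverses $\tau_1,\dots,\tau_k$ and leaves the other $\tau_l$ unchanged. Hence reversing the lowest wrong level adds one to the binary number whose digits $1$ mark the right levels.

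**3.7 Definition** A point $x$ is *at $s$* if

(a) $|\zeta_i|\le1$ for the wall of sign $s_k$ of each level $k$, and for the wall of sign $\tau_1$ of each stop;

(b) $|\Phi_i'(\zeta_i)-\mu_k|\le T^{-11/2}$ for the wall of sign $s_k$ of each right level $k$;

(c) $|w-\tau_1G|\le G/2$.

**3.8 Counting lemma** *The constants $A,\kappa,\Lambda$ can be chosen so that the following holds for all large $n$. Suppose that an iterate of algorithm 2.2 is at $s$, and that $s$ has $p\ge1$ wrong levels. Then the iterate $p+3$ steps later is at $s'$, where $s'$ is obtained from $s$ by reversing the lowest wrong level.*

The mechanism is as follows. In the first step the variable $w$ forces a stepsize very close to one, which removes the errors accumulated at the right levels. The next two steps move away from the walls of all wrong levels, and are ended by stop 1 and stop 2. The curvature of those walls is then negligible beside that of $q$. Since $\gamma_k/Q_k$ equals $2R$ for $k<n$ and $R$ for $k=n$, the next Newton directions drive the wrong levels back to their old walls, one at a time from the top. Only the lowest wrong level remains free, and it crosses the cube.

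## 4. SPECIFIC LAGRANGIANS

Mangasarian [14, section 5] generates Lagrangians 1.2 from one function $\psi$ by

$$\lambda(\xi,\eta)=\psi(\max\{\alpha\xi+\eta,0\})-\psi(\eta),\qquad\alpha>0. \tag{4.1}$$

**4.2 Corollary** *Let $\psi$ be convex and twice continuously differentiable on $[0,\infty)$, with $\psi'(0)=0$. Let $\psi''$ be positive and Lipschitz on some open subinterval of $(0,\infty)$. Then for every $\alpha>0$ and every common multiplier $\bar y$, theorem 2.3 holds for the Lagrangian given by 1.2 and 4.1.*

This includes Rockafellar's $\psi(\zeta)=\zeta^2/(2\alpha)$, all higher powers, and the remaining examples of [14]:
$$\cosh\zeta-1,\qquad\cosh\zeta-\tfrac12\zeta^2-1,\qquad\tfrac12(\cosh\zeta-1)^2 .$$

**4.3 Corollary** *For all fixed $\alpha>0$ and $\bar y>0$, theorem 2.3 holds for each of the following.*

| Function | $\phi(\xi)$ |
|---|---|
| exponential Lagrangian | $(\bar y/\alpha)(e^{\alpha\xi}-1)$ |
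| modified barrier Lagrangian | $-(\bar y/\alpha)\log(1-\alpha\xi)$, for $\xi<1/\alpha$ |
| log-sigmoid Lagrangian | $(2\bar y/\alpha)\log\big((1+e^{\alpha\xi})/2\big)$ |
| logarithmic barrier | $-\alpha^{-1}\log(-\xi)$, for $\xi<0$ |
| inverse barrier | $-1/(\alpha\xi)$, for $\xi<0$ |

Proximal multiplier methods for linear programming, such as that of [13], add a squared distance to a linear objective. Their subproblems are also covered.

**4.4 Corollary** *In theorem 2.3 one may take $f(x)=b^Tx+\frac12\|x\|^2$. Alternatively one may take $f(x)=\frac12\|x\|^2$, with the origin in 2.3b replaced by a rational point whose coordinates have $O(n^2)$ bits. In both cases $\|\nabla F(x^j)\|>1$ for $j\le2^n$.*

With $\phi(\xi)=\log(1+e^\xi)$, the second form is ridge regularized logistic regression with offsets.

## APPENDIX

### Proof of Lemma 3.1

Choose rational $a,\theta$ so that $[a-\theta,a+\theta]$ lies in the interval of 2.1b. The function $\theta\phi'(a+\theta\zeta)$ is nonnegative and strictly increasing on $[-1,1]$. Let $c$ be a rational square strictly between its values at $-\frac12$ and $\frac12$. Then $\chi'(-\frac12)\le1-2\delta$ and $\chi'(\frac12)\ge1+2\delta$ for some $\delta>0$. On $[-1,1]$, $\chi''$ is Lipschitz and bounded below by some $c_1>0$.

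For $A\ge1$ the two dilated copies add between $0$ and $2\chi'(1)/A$ to $\Phi'$ on $[-1,1]$. This gives (i) when $A_0$ is large. The second and third copies give the two parts of (iii).

By 2.1a and local boundedness, $\chi''(\zeta)\le C/(1+\zeta^2)$ for $\zeta\le1$. Hence $b^{-2}\chi''(\zeta/b)\le C/(b^2+\zeta^2)$ for $b\ge1$. This bounds $\Phi''$ as in (ii), and integration from $-\infty$ bounds $\Phi'$. ∎

### Notation for the remaining proofs

Constants implied by $O$ and $\asymp$ depend only on $\phi$, $A$ and $\kappa$. We write $\tilde O(X)$ for a quantity of norm at most $n^{Cn}X$, where $C$ is independent of $n$, $s$ and the iterate. Thus $\Lambda$, $3^n$ and $\varepsilon^{-n}$ are $\tilde O(1)$, and $\tilde O(1)=o(T^{1/2})$. All estimates are for large $n$ and are uniform in $s$ and in the iterate.

Let $d$ be the Newton direction at $x$. A dot denotes the derivative along $d$, and $d_0=\dot x_0$. For each wall put

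$$u_i=\Phi_i'(\zeta_i),\qquad h_i=\frac{\Phi_i''(\zeta_i)}{\nu_i\rho},\qquad v_i=u_i+h_i\dot\ell_i=u_i+\Phi_i''(\zeta_i)\dot\zeta_i. \tag{A.1}$$

We call $v_i$ the *target* of the wall and $-\ell_i$ its *slack*. By 3.1(ii), a wall with slack $r>0$ satisfies

$$u_i\le C_1\nu_i\rho/r,\qquad h_i\le C_1\nu_i\rho/r^2. \tag{A.2}$$

A wall of a level is *far* if its slack is at least $1$. Far walls have $u_i,h_i=O(\rho)$.

The Newton equation is

$$\nabla q(x+d)+\sum_iv_i\nabla\ell_i=0. \tag{A.3}$$

Let $u_i(t)$ be the value of $u_i$ at $x+td$, and let $D(t)=\nabla E(x+td)^Td$. Subtracting the scalar product of A.3 with $d$ gives

$$D(t)=(t-1)\,d^T\nabla^2q\,d+\sum_i\dot\ell_i\,(u_i(t)-v_i). \tag{A.4}$$

The function $E$ is finite wherever all $\zeta_i\le1$, and $D$ is strictly increasing. We can therefore locate the stepsize by exhibiting a change of sign of $D$.

We also need a bound on the cube. Suppose that $|x_0|\le1$, and that at each level either one wall has $|\zeta_i|\le1$ or both have $\zeta_i\le1$. Then $|x_k|\le3^k+|x_{k-1}|+\rho$. Consequently

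$$|x_k|\le\tfrac12\,3^{k+1},\qquad\text{and the two walls of level }k\text{ sum to }2(x_{k-1}-3^k)\le-3. \tag{A.5}$$

In particular, if one wall of a level has slack at most $1$, the other has slack at least $2$.

**A.6 Lemma (Newton direction)** *Fix $s$ and a set $S$ of wrong levels, called free. Let the wall of sign $s_k$ of each level $k\notin S$, and one wall of each stop, be called held. Assume that at $x$:*

- *all $\zeta_i\le1$, and $|w|\le2G$;*
- *every held wall has $\zeta_i\ge-B_i$;*
- *both walls of every free level have slack at least $\sigma/n$.*

*Write $v_k$ for the target of the held wall of level $k$.*

*(a) We have $d=\tilde O(R)$ and $d_w=\tilde O(G)$. Held walls have $v_i=\tilde O(1)$ and $\dot\zeta_i=\tilde O(1/\Phi_i''(\zeta_i))$. The other walls of the stops have $u_i,v_i=\tilde O(1/K)$. The other walls of the levels have $u_i=\tilde O(T^{-9})$ and $v_i=\tilde O(1/T)$.*

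*(b) Let $S$ be empty. Then $d=\tilde O(1/T)$, and $d=\tilde O(|d_w|+\rho)$ if all held walls have $\zeta_i\ge-A$. Far walls have $v_i=O(\rho)$. If $\bar\mu$ solves 3.5 with $\gamma_k$ replaced by $\gamma_k-Q_kx_k$, then*

$$\begin{gathered}v_k=\bar\mu_k+\tilde O(\rho+\|d\|/R)=\mu_k+\tilde O(1/R),\\ w+d_w=-Gv_1+O(G\rho).\end{gathered} \tag{A.7}$$

*The held wall of a stop, if its sign is $e$, has target $-e\tau_1+o(1)$.*

*(c) Let $S$ be nonempty and let all held walls have $|\zeta_i|\le1$. For $l\in S$ let $j+1$ be the next element of $S\cup\{n+1\}$. Then*

$$d_r=-\tau_{r+1}d_j+\tilde O(\rho)\quad(l\le r\le j),\qquad d_j=\begin{cases}2R(1+O(\varepsilon)),&j<n,\\R(1+O(\varepsilon)),&j=n.\end{cases} \tag{A.8}$$

*Moreover $d_r=\tilde O(G)$ for $0\le r<\min S$, and $d^T\nabla^2q\,d=R(1+O(\varepsilon))$.*

**Proof** (a) By 3.1(iii), held walls have $h_i\ge c_1T/\nu_i\ge1$. The quadratic $q$ and the held walls of the stops therefore make the Newton matrix at least $Q_1I$. Since $\nabla E=\tilde O(1)$, we get $d=\tilde O(R)$.

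A wall of a level that is not held either belongs to a free level or is far, by A.5. By A.2 it has $u_i=\tilde O(T^{-9})$ and $h_i=\tilde O(T^{-7})$. Its target is thus $\tilde O(1/T)$.

Put $v_k=0$ for $k\in S\cup\{n+1\}$. The $x_k$ component of A.3 reads

$$Q_k(x_k+d_k)-\gamma_k+s_kv_k+v_{k+1}=e_k, \tag{A.9}$$

where $e_k$ is a signed sum of at most four targets of level walls that are not held. Solving downward from $k=n$ gives $v_k=\tilde O(1)$.

Let $V$ be the sum of the targets of the two walls of level 1. The $w$ component of A.3 is $w+d_w=-GV$, so $d_w=\tilde O(G)$.

Consider a stop with variable $z$ and a held wall of sign $e$, and mark its other wall by a hat. The $z$ component of A.3 is

$$\rho(z+d_z)+V+e(v-\hat v)=0. \tag{A.10}$$

Here $d_z=e\dot\ell$, $v=u+h\dot\ell$ and $\hat v=\hat u-\hat h\dot\ell$. Hence $(\rho+h+\hat h)\dot\ell=\tilde O(1)$, and $v=\tilde O(1)$. We have $\hat\zeta\le-\kappa K$ for stop 1 and $\hat\zeta\le-T^9$ for stop 2. In both cases lemma 3.1 gives $\hat u=O(1/K)$ and $\hat h/h=O(1/K)$, so $\hat v=\tilde O(1/K)$. The bound on $\dot\zeta_i$ for held walls follows from A.1.

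(b) The vector $d$ is obtained from $d_w$ and the rates $\dot\ell_i$ of the held walls by forward substitution with coefficients $\pm1$. By (a) these rates are $\tilde O(\rho K^2)=\tilde O(1/T)$, and they are $\tilde O(\rho)$ when $\zeta_i\ge-A$. This gives the bounds on $d$.

All level walls that are not held are now far, and their targets are $O(\rho)$. Thus $e_k=O(\rho)$ and $V=v_1+O(\rho)$. The remaining claims follow from A.9, the $w$ equation and A.10.

(c) For $l<r\le j$ the held wall of level $r$ gives $s_rd_r+d_{r-1}=\tilde O(\rho)$. Since $\tau_{j+1}=-1$, the first part of A.8 follows from 3.6.

Multiply equation $r$ of A.9 by $-\tau_{r+1}$ and sum over $l\le r\le j$. The target terms become $\tau_rv_r-\tau_{r+1}v_{r+1}$, and their sum is zero because $v_l=v_{j+1}=0$. Hence
$$d_j\sum_{r=l}^jQ_r=-\sum_{r=l}^j\tau_{r+1}\gamma_r+\tilde O(1/T).$$
Each sum equals its last term times $1+O(\varepsilon)$, which gives the second part of A.8.

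Below $\min S$, use forward substitution from $d_0=\tilde O(G)$. Finally $Q_nd_n^2=R(1+O(\varepsilon))$, and the other terms of $d^T\nabla^2q\,d$ total $O(\varepsilon R)$. ∎

### Proof of Lemma 3.8

Let $k$ be the lowest wrong level. We begin with $S$ empty and with the walls of 3.7a held. The hypotheses of lemma A.6 hold by 3.7 and A.5.

Call the held walls of right levels *right walls*. Call the initially held walls of the wrong levels and of the two stops *wrong walls*. As long as $S$ is empty, every held wrong wall has target $-1+o(1)$ by A.6b.

Right walls will have $u_i=1+O(\varepsilon)$ throughout, and hence $|\zeta_i|<\frac12$ by 3.1(i). In steps 1 to 4 the total displacement is $o(1)$, so the walls that are far at the start remain far.

**Step 1: a step of length nearly one.** Choose the integer $A\ge A_0$ so that $A\ge1+2(2+C_1)/c_1$. By A.1, wrong walls have $-(2+C_1)/c_1\le\dot\zeta_i<0$. They therefore stay in $[-A,1]$ for $0\le t\le2$. By 3.7b and A.7, right walls have $|v_i-u_i|\le2T^{-11/2}$, and so $\dot\zeta_i=O(T^{-11/2})$.

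By 3.7c and A.7 we have $|d_w|\ge G$, so $d^T\nabla^2q\,d\ge G$. Held walls and walls of stops have $\dot\ell_i=\tilde O(\rho)$. Far walls have $u_i(t),v_i=O(\rho)$, and $d=\tilde O(G)$. Thus the sum in A.4 is $\tilde O(\rho)$ for $0\le t\le2$, and the stepsize is
$$t=1+\tilde O(\rho/G)=1+\tilde O(T^{-6}).$$

Since $\Phi_i''$ is Lipschitz on $[-1,1]$, a right wall has $u_i(t)=u_i+t(v_i-u_i)+O(T^{-11})$. After the step, therefore,

$$u_i=v_i+\tilde O(\rho)\ \text{ for right walls},\qquad w=-Gv_1+\tilde O(\rho), \tag{A.11}$$

where the targets are those of step 1.

**Step 2: a long step ended by stop 1.** Lemma A.6 applies with the same held walls, all of which have $\zeta_i\ge-A$. Both the last displacement and the new direction are $\tilde O(G)$, and $G/R=\rho$. By A.7 the targets $v_1,\dots,v_n$ have changed by only $\tilde O(\rho)$. Now A.11 gives
$$d_w=\tilde O(\rho),\qquad d=\tilde O(\rho),\qquad\dot\zeta_i=\tilde O(\rho)\ \text{ for right walls}.$$
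For wrong walls, lemma 3.1 gives $c_2\le-\dot\zeta_i\le C_2$, where $c_2=1/(2C_1)$ and $C_2=(2+C_1)A^2/c_1$. Choose a rational $\kappa$ with $0<\kappa\le c_2/(4C_2)$.

The values of $\zeta$ at the two walls of stop 1 sum to $-2\kappa K$. Mark the wall that is not held by a hat, and let $J$ be the interval of $t$ on which $|\hat\zeta|\le\frac12$. On $J$ we have $\kappa K/C_2\le t\le3\kappa K/c_2$. Every wrong wall there satisfies

$$-\zeta_i\asymp K,\qquad\zeta_i\ge-K. \tag{A.12}$$

We evaluate A.4 on $J$.

- The first term is $\tilde O(K\rho^2/G)=\tilde O(\rho/T)$.
- Right walls, far walls and the wall of stop 2 that is not held contribute $\tilde O(\rho/K)$.
- Each wrong wall has $u_i(t)=o(1)$ and contributes $\nu_i\rho\dot\zeta_i(1+o(1))$.
- The hatted wall contributes $P(\hat u(t)+o(1))$, where $P=|d_{z_1}|\asymp N_1\rho$.

The wrong wall of stop 1 contributes $-P(1+o(1))$. The other wrong walls have total weight at most $n+N_2\le2N_1/\Lambda$. Hence

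$$D(t)/P=\hat u(t)-1+O(1/\Lambda)+o(1). \tag{A.13}$$

For large $\Lambda$ this changes sign on $J$, by 3.1(i). So the step ends in $J$, and the hatted wall becomes the held wall of stop 1.

During this step $w$ and the $\zeta_i$ of right walls change by $\tilde O(K\rho)=\tilde O(1/R)$. Thus

$$u_i=\mu_l+\tilde O(1/R)\ \text{ for the right wall of level }l,\qquad w=-\tau_1G(1+o(1)). \tag{A.14}$$

**Step 3: a short step ended by stop 2.** By A.12, lemma A.6b still applies. The held wrong walls now belong to the wrong levels and to stop 2. They have $\Phi_i''(\zeta_i)\asymp K^{-2}$ by 3.1(ii) and (iii), and hence $-\dot\zeta_i\asymp K^2$. Right walls have $\dot\zeta_i=\tilde O(1/R)$, and the held wall of stop 1 has $\dot\zeta_i=O(1)$.

The values of $\zeta$ at the two walls of stop 2 sum to $-2T^9$. Now let the hat mark its wall that is not held, and let $J$ be the interval on which $|\hat\zeta|\le\frac12$. On $J$ we have $t\asymp T^9/K^2=1/T$. The wrong wall of each wrong level there has slack $\asymp\rho T^9=\sigma$.

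Put $P=|d_{z_2}|\asymp N_2/T$. In A.4, the first term and the terms of the right walls, the far walls and stop 1 total $\tilde O(G)=o(P)$. The held wrong walls and the hatted wall contribute as in step 2. The wrong levels have total weight at most $N_2/\Lambda$, so A.13 holds again. We fix $\Lambda$ large enough for both uses of A.13. The step ends in $J$, and the hatted wall becomes the held wall of stop 2.

At this point A.14 still holds. Both stops are held at their walls of sign $-\tau_1$, with $|\zeta_i|\le\frac12+o(1)$. At every wrong level $l$, the wall of sign $s_l$ has slack in $[c_3\sigma,C_3\sigma]$, for positive constants $c_3,C_3$. We now let $S$ be the set of all wrong levels.

**Step 4: the higher wrong levels return.** This step is repeated while $|S|\ge2$. We show inductively that:

- the wall of sign $s_l$ has slack in $[c_3\sigma/2,\,2C_3\sigma]$ for each $l\in S\setminus\{k\}$;
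- the wall of sign $s_k$ of level $k$ has slack between $c_3\sigma$ and $O(n\sigma)$;
- all held walls have $|\zeta_i|\le\frac12+o(1)$, and A.14 holds.

Under these conditions lemma A.6c applies. For $l\in S$ we have $-s_l\tau_{l+1}=\tau_l=-1$. So, in the notation of A.8, the wall of sign $s_l$ moves at the rate
$$s_ld_l+d_{l-1}=d_{l-1}-d_j+\tilde O(\rho)=\begin{cases}-2R+O(\varepsilon R),&l=k,\\O(\varepsilon R),&k<l<\max S,\\R+O(\varepsilon R),&l=\max S.\end{cases}$$

Let the hat mark this wall of level $\max S$, and let $J$ be the interval on which $|\hat\zeta|\le\frac12$. On $J$ we have $t=O(\sigma/R)$. Up to the end of $J$, the slack at level $k$ increases by $O(\sigma)$ and the intermediate slacks change by $O(\varepsilon\sigma)$. The $\zeta_i$ of held walls, and $w/G$, change by $\tilde O(1/R)$.

By A.2 and A.6a, all walls except the hatted one contribute $\tilde O(R/T)$ to A.4. Therefore
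$$D(t)/R=\hat u(t)-1+O(\varepsilon)\qquad\text{on }J,$$
and the step ends in $J$. We remove level $\max S$ from $S$ and call its hatted wall held.

There are $p-1<n$ such steps, and $n\varepsilon\to0$. Summing the changes above proves the inductive claims.

**Step 5: the lowest wrong level crosses.** Now $S=\{k\}$. By A.6c the slack of the wall of sign $s_k$ increases. The wall of sign $-s_k$, which we mark by a hat, is approached at the rate $d_n+\tilde O(G)$, where $d_n=R(1+O(\varepsilon))$.

Let $J$ be the interval on which $|\hat\zeta|\le\frac12$. On $J$ we have $t=\tilde O(1/R)$. Up to the end of $J$, the $\zeta_i$ of held walls, and $w/G$, change by $\tilde O(1/R)$. By A.5 the far walls of the other levels remain far.

The telescoping sum in the proof of A.6c, applied to 3.5, gives
$$-\sum_{r=k}^n\tau_{r+1}\gamma_r=\tau_k\mu_k(s)=\mu_k(s').$$
With A.8 this yields $\nabla q(x+td)^Td=-d_n\mu_k(s')+\tilde O(1)$. Every wall except the hatted one has $u_i(t)\dot\ell_i=\tilde O(1)$. Hence

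$$D(t)=d_n\big(\hat u(t)-\mu_k(s')\big)+\tilde O(1)\qquad\text{on }J. \tag{A.15}$$

Since $\mu_k(s')=1+O(\varepsilon)$, the step ends in $J$, with $\hat u=\mu_k(s')+\tilde O(1/R)$.

It remains to check definition 3.7 for $s'$. Conditions (a) and (c) hold by the estimates above, because $\tau_1(s')=-\tau_1(s)$. The right levels of $s'$ are level $k$ and the right levels $l>k$ of $s$, and for the latter $\mu_l(s')=\mu_l(s)$. At all of them the error is $\tilde O(T^{-6})$, which is at most $T^{-11/2}$ for large $n$. This is condition (b). The number of steps taken is $3+(p-1)+1=p+3$. ∎

### Proof of Theorem 2.3

(a) The problem defined by 3.3 and 3.4 has $6(n+N_1+N_2)$ constraints. By 3.2 its coefficients have $O(n^2)$ bits. At the point where all variables vanish, every $\zeta_i/B_i$ tends to $-\infty$ with $n$. That point is therefore strictly feasible.

(b) For $s=(-1,\dots,-1)$ all levels are wrong, so 3.7b imposes no condition. Take the point with $w=-G$ at which the walls named in 3.7a vanish. Its coordinates are rational with $O(n^2)$ bits, and all points in a neighborhood of it are at $s$. Translating this point to the origin preserves (a). We keep the untranslated coordinates for the calculation below.

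By lemma 3.8, the iterates from any point of this neighborhood visit all $2^n$ sign vectors in counting order. At least four iterations separate consecutive visits.

At a point that is at $s$, condition 3.7a gives $x_n=\sum_k\tau_k3^k+o(1)$. The other linear terms of $q$ total $O(\varepsilon3^n)$, and its quadratic terms are $o(1)$. The wall terms of $E$ are also $o(1)$, because $\Phi_i(0)=3\chi(0)$ and $|\Phi_i(\zeta)-\Phi_i(0)|\le C_1\log(1+|\zeta|)$ for $\zeta\le1$. Thus
$$E=-\sum_{k=1}^n\tau_k3^k+o(3^n).$$

So $E/3^n$ equals $\frac32+o(1)$ at the start, $\frac12+o(1)$ after $2^{n-1}-1$ increments, and $-\frac32+o(1)$ after $2^n-1$ increments. The first $2^{n-1}-1$ increments take at least $4(2^{n-1}-1)\ge2^n$ iterations, and they remove at most a fraction $\frac13+o(1)$ of the initial gap. Since $E$ decreases at every iteration, the inequality of (b) follows.

Finally, the initial gap of $F=(c/\rho)E$ exceeds $2$ for large $n$. It is finite because $F$ is strongly convex. ∎

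### Proof of Remark 2.4

The tolerance equals $T^{-6}$. In step 1 of the proof of lemma 3.8, A.4 gives $D(0)=\tilde O(G)$. An accepted $t$ thus has $D(t)=\tilde O(\rho)$, and again $t=1+\tilde O(T^{-6})$.

In steps 2 and 3 we have $D(0)=\tilde O(P)$, and in steps 4 and 5 we have $D(0)=\tilde O(R)$. For large $\Lambda$, the values of $|D|$ at the ends of $J$ are at least $\delta P/2$ and $\delta R/2$ respectively. Since $D$ is increasing, every accepted $t$ lies in $J$. In step 5 an accepted $t$ has $D(t)=\tilde O(1)$, so A.15 gives the same estimate for $\hat u$. ∎

### Proof of Corollaries 4.2 and 4.3

In 4.2 the function $\phi=\lambda(\cdot,\bar y)$ is convex and is constant on a left half-line. Its derivative is locally Lipschitz because $\psi'(0)=0$, and it satisfies 2.1b by assumption. So it is a kernel.

Each function in 4.3 is smooth on its domain, with $\phi''>0$ and $\phi'\to0$ at $-\infty$. Its second derivative decays there exponentially, or like $\xi^{-2}$, or like $|\xi|^{-3}$. So each is a kernel. ∎

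### Proof of Corollary 4.4

The numbers $c$, $T$ and $\varepsilon$ are rational squares. Hence so are the diagonal entries of $\nabla^2f$, and a rational diagonal change of variables turns $\nabla^2f$ into the identity. Algorithm 2.2 is invariant under affine changes of variables. Dropping a constant gives the first form, and a further translation gives the second.

In both forms $F$ is strongly convex with modulus one. Therefore $\|\nabla F(x^j)\|^2\ge2(F(x^j)-\inf F)>2$ for $j\le2^n$. ∎
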